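# The Newton Step of Algebraic Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tractable circuit, the gradient of an algebraic model count takes linear time. Maene and De Raedt (2025) state that the preconditioned gradient of Newton's method has no linear-size circuit, and argue through a lower bound for matrix multiplication. We give a direct proof that relies on no earlier circuit lower bound. One cubic polynomial turns the Newton step into a solver for linear systems. Counting circuits then yields the theorem over $\mathbb F_2$ in a few lines, when the input is measured in nodes. Counting connected components yields an $\Omega(n\log\log n)$ bound over the reals, even when the input has only $n$ edges and the Newton step may use division and arbitrary constants.

## 1 Introduction

Algebraic model counting (AMC) evaluates a propositional formula in a semiring (Kimmig, Van den Broeck, and De Raedt 2017). Once the formula is compiled to a smooth, deterministic and decomposable circuit, the count and its gradient both take linear time (Darwiche 2003). It is natural to hope that Newton's method is equally cheap.

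Maene and De Raedt (2025, Theorem 4) answer in the negative: for such circuits $C$ with $n$ nodes, there is in general no circuit of size $O(n)$ for the preconditioned gradient
$$[\nabla^2\mathrm{AMC}(C)]^{-1}\,\nabla\mathrm{AMC}(C).$$
Their argument encodes dense linear systems over $\mathbb F_2$ in $C$ and then invokes the lower bound of Raz (2002). That bound concerns the product of two matrices, computed by real or complex circuits with bounded coefficients. It does not apply as it stands to a single linear system over $\mathbb F_2$.

We avoid matrix multiplication altogether. The statement measures $C$ in nodes, while the surrounding discussion measures it by its full size, so we prove both readings. The first needs only counting. The second is the stronger one, as it separates the Newton step from the gradient. Its only non-elementary ingredient is Milnor's classical bound on the components of a real variety.

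The paper contains three results.

1. We give a small tractable circuit whose Newton step solves a prescribed linear system, over any field.
2. We deduce that over $\mathbb F_2$, a circuit with $n$ nodes can have a Newton step of size $\Omega(n^2/\log n)$.
3. We prove that over $\mathbb R$, a circuit with at most $n$ nodes and edges can have a Newton step of size $\Omega(n\log\log n)$.

## 2 Preliminaries

### 2.1 Algebraic Model Counting

Since the Hessian has to be inverted, labels lie in a field. The probability semiring is treated as a subset of $\mathbb R$.

**Definition 2.1** (Newton Step). For a labelling $\alpha$ of the literals, let
$$\mathrm{AMC}(C;\alpha)=\sum_{I\models C}\ \prod_{\ell\in I}\alpha(\ell).$$
Write $g$ and $H$ for the gradient and Hessian of this polynomial in the labels of the positive literals. The *Newton step*, or preconditioned gradient, is $H^{-1}g$.

Maene and De Raedt also restrict to positive literals in their proof. The restriction is necessary.

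**Example 1.** Over $q\ge2$ variables, the count is homogeneous of degree $q$ in all $2q$ labels. If we differentiated in all of them, Euler's identity would give $H\alpha=(q-1)g$. The step would then be $\alpha/(q-1)$ for every circuit with an invertible Hessian.

### 2.2 Circuits

A Boolean circuit has literals as leaves and $\land$- and $\lor$-nodes inside. It is *decomposable* if the children of each $\land$-node have disjoint variables. It is *smooth* if the children of each $\lor$-node have the same variables, and *deterministic* if they have disjoint models (Darwiche and Marquis 2002). We call it *tractable* if all three hold. The *size* of a circuit is its number of edges.

A circuit $C'$ for the Newton step of $C$ takes the labels as inputs, and may depend on $C$ in any way.

- Over $\mathbb F_2$, it has sum and product nodes and constants. It must be correct whenever $H$ is invertible.
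- Over $\mathbb R$, it has binary gates $+,-,\times,\div$ and arbitrary real constants. It must output $H^{-1}g$ as a vector of rational functions, which is automatic if it is correct on a nonempty open set of positive labellings.

Over $\mathbb R$ we bound the number of gates. This also bounds the size of circuits with unbounded fan-in.

### 2.3 Real Varieties

We use the degree-two case of the following bound: a variety in $\mathbb R^q$ defined in degree at most $d$ has total Betti number at most $d(2d-1)^{q-1}$.

**Theorem 1** (Milnor 1964). *A subset of $\mathbb R^q$ defined by polynomial equations of degree at most two has at most $3^q$ connected components.*

## 3 Linear Systems as Newton Steps

Suppose that all negative labels are nonzero. We then let the name of a variable $x$ also denote the ratio $\alpha(x)/\alpha(\neg x)$. Our circuits have four groups of variables: $u$ and $v$ of length $k$, and $w$ and $w'$ of length $m$. Up to a factor, their count is
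$$P=v^\top(I+W)\,u+w^\top w',\qquad W=\sum_{e=1}^m w_eB_e .$$

**Theorem 2.** *Let $B_1,\dots,B_m$ be $k\times k$ zero-one matrices with, in total, $r$ nonzero rows and $t$ ones. There is a tractable circuit with $O(k+m+r)$ nodes and $O(k+m+t)$ edges such that, over any field and whenever the negative labels are nonzero:*

- *if $I+W$ is invertible, then so is $H$;*
- *if $H\delta=g$, then the vector with entries $\delta_{u_a}/\alpha(\neg u_a)$ solves $(I+W)y=u$.*

*Proof.* See the appendix. ∎

## 4 Second-Order Lower Bounds

The theorem of Maene and De Raedt, in its original wording and over the field of their proof, now follows by counting.

**Theorem 3.** *For every large $n$, some tractable circuit with at most $n$ nodes has a Newton step that requires size $\Omega(n^2/\log n)$ over $\mathbb F_2$.*

*Proof.* Apply Theorem 2 with $m=1$ and a strictly triangular matrix $B$. The circuit has $O(k)$ nodes, so we can take $k=\Theta(n)$. Set $\alpha(w_1)$ and all negative labels to $1$. A circuit for the Newton step then computes $u\mapsto(I+B)^{-1}u$, and therefore determines $B$. There are $2^{k(k-1)/2}$ choices of $B$. For $s\ge k$, there are only $2^{O(s\log s)}$ circuits of size at most $s$, including the choice of outputs. Hence some $B$ requires size $\Omega(k^2/\log k)$. ∎

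One may object that these circuits have up to $n^2$ edges, so that their gradient is expensive too. Our main theorem removes this objection.

**Theorem 4.** *For every large $n$, some tractable circuit with at most $n$ nodes and at most $n$ edges has a Newton step that requires $\Omega(n\log\log n)$ gates over $\mathbb R$.*

*Proof.* See the appendix. ∎

The idea is that a circuit solving $(I+W)y=u$ must divide by zero wherever $I+W$ is singular. The singular matrices thus act as walls in its domain. By Theorem 1, a circuit with $s$ gates and $O(n)$ inputs has a domain with $2^{O(s+n)}$ components. We choose a sparse $W$ whose walls create $(\log n)^{\Omega(n)}$ components.

## 5 Related Work

**Hessians & Circuits.** The closest work is that of Maene and De Raedt (2025). From them we take the idea of storing matrix entries in models with few true variables, while sharing the conjunctions of negative literals. In our encoding, the matrix also depends on the labels, so it can vary while $C$ stays fixed. Martens, Sutskever, and Swersky (2012) showed that the diagonal of a Hessian is hard for bounded-depth circuits. On the positive side, Hessian-vector products take linear time (Pearlmutter 1994). So do Newton steps on computation graphs of bounded width (Srinivasan and Todorov 2021; Rahimi 2026).

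**Lower Bounds & Linear Algebra.** The counting in Theorem 3 goes back to Shannon (1949). Introducing one unknown per gate and applying Milnor's bound is the method of Ben-Or (1983). Large determinants and eigenvalues give lower bounds for restricted linear circuits in Morgenstern (1973) and Chazelle (1998). Our use of quadratic exponents to isolate one term of a sum follows Strassen (1987). Bürgisser, Karpinski, and Lickteig (1991) bound problems such as kernel computation in terms of matrix multiplication. We know of no earlier superlinear bound for the Newton step in the model of Theorem 4.

## 6 Conclusion

We proved that the Newton step of a tractable circuit has no linear-size circuit in general, using one encoding and two counting arguments. Over the reals, this holds with both circuits measured by size and with division allowed. Over $\mathbb F_2$, our bound measures the input in nodes, and we do not prove the version with edges. We also leave open whether $n\log\log n$ can be improved.

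## Appendix

### Proofs for Section 3

*Proof of Theorem 2.* Within each group of variables, build the conjunctions of all prefixes and all suffixes of the negative literals, at one node each. This gives a node saying that the whole group is false. With one more node per variable $x$, we get a node $[x]$ saying that $x$ is the only true variable of its group. Let $C$ be the disjunction of

- $[u_a]\land[v_a]$ for each $a$,
- $[w_e]\land[w'_e]$ for each $e$,
- $[w_e]\land[v_b]\land\bigvee_{a:\,(B_e)_{ba}=1}[u_a]$ for each nonzero row $b$ of each $B_e$.

Each conjunction also includes the all-false node of every group it does not mention. Conjunctions join disjoint sets of variables, and the children of a disjunction have the same variables and disjoint models. So $C$ is tractable, and it has the stated numbers of nodes and edges.

The count of $C$ is $\lambda P$, where $\lambda$ is the product of the negative labels. With $\Lambda=\mathrm{diag}(1/\alpha(\neg x))$, we have $g=\lambda\Lambda\nabla P$ and $H=\lambda\Lambda(\nabla^2P)\Lambda$. Hence $H\delta=g$ means that $\eta=\Lambda\delta$ satisfies $(\nabla^2P)\eta=\nabla P$. The rows of this system indexed by $w'$ and by $v$ are
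$$\eta_w=w,\qquad (I+W)\eta_u+\sum_e\eta_{w_e}B_eu=u+Wu .$$
Substituting the first in the second gives $(I+W)\eta_u=u$.

Finally, suppose that $I+W$ is invertible and $(\nabla^2P)\eta=0$. The rows indexed by $w'$, $v$, $u$ and $w$ give, in that order, $\eta_w=0$, $\eta_u=0$, $\eta_v=0$ and $\eta_{w'}=0$. So $H$ is invertible. ∎

### Proofs for Section 4

We first construct the walls. A *network* is a directed acyclic graph without isolated vertices, in which some vertices with no incoming edges are marked as sources and some with no outgoing edges as sinks. For complex edge weights $\omega$, the weight of a path is the product of its edge weights. The entry $E(\omega)_{ij}$ of the *transfer matrix* is the total weight of the paths from source $j$ to sink $i$. We write $\|\cdot\|$ for the spectral norm.

**Theorem 5.** *For every network $G$ with $m$ edges, there is a tractable circuit of size $O(m)$ with the following property. If its Newton step can be computed over $\mathbb R$ with $s$ gates, then there is a dense open set $U\subseteq\mathbb C^m$ such that:*

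- *$\|E(\omega)\|\ne1$ for all $\omega\in U$;*
- *$U$ is the projection of a set defined by equations of degree at most two in $O(s+m)$ real unknowns.*

*Proof.* Glue $G$ to a reversed copy of itself along the sources and the sinks. For each edge $e:a\to b$ of the glued graph, let $B_e$ have a single one, in position $(b,a)$. Theorem 2 gives a circuit of size $O(m)$. Its Hessian is invertible at $W=0$, so its Newton step is a well-defined rational function.

Let $C'$ compute this step with $s$ gates, and evaluate $C'$ on complex labellings. Say that $C'$ *runs* if it does not divide by zero. The labellings where it runs form an open set, which contains $\{F\neq0\}$ for some nonzero polynomial $F$. By continuity, the output $\delta$ satisfies $H\delta=g$ on this whole set.

If $C'$ runs and the negative labels are nonzero, then $I+W$ is invertible. Indeed, $C'$ still runs after any small change to the labels $\alpha(u_a)$, and this leaves $W$ unchanged. By Theorem 2, the range of $I+W$ then contains an open ball.

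Fix a labelling with $F\ne0$ and nonzero negative labels. From now on, vary only the labels $\alpha(w_e)$. Set them so that $w_e=-\omega_e$ on each edge of $G$, and $w_e=-\overline{\omega_e}$ on its reverse. Let $U$ be the open set of $\omega$ for which $C'$ runs. It is dense, because $F$ restricts to a nonzero polynomial in $(\omega,\overline\omega)$.

Suppose that $\|E(\omega)\|=1$, so that $E^*Ey=y$ for some $y\ne0$. Put $y$ on the sources. Give every other vertex the weighted sum of the values of its predecessors, first through $G$ and then through the reversed copy. This puts $Ey$ on the sinks and returns $E^*Ey=y$ to the sources. The values form a nonzero vector in the kernel of $I+W$, so $\omega\notin U$.

For the second property, introduce an unknown for the value of each gate and one for the reciprocal of each divisor. Split all unknowns into real and imaginary parts. The equations defining them have degree at most two, and are solvable exactly when $C'$ runs. ∎

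Next, we need many paths whose weights can be equal to one in many different ways. The *butterfly* has layers $0,\dots,K$, each a copy of $\{0,1\}^K$. Each vertex $\nu$ in layer $l-1$ has two edges to layer $l$, which set its $l$-th bit to $0$ and to $1$. Their weights are $x_\nu$ and $x_\nu^{-1}$. There are $N=K2^K$ variables $x_\nu$ and $2N$ edges. Each vertex of the first layer is joined to each vertex of the last by exactly one path, whose weight is a monomial with exponents in $\{0,\pm1\}$.

**Theorem 6.** *Among these $4^K$ paths, there are $N$ whose exponent vectors form a matrix $A$ with $|\det A|\ge(K/3)^{N/2}$.*

*Proof.* Let $M$ be the $4^K\times N$ matrix of all exponent vectors. Each vertex lies on $2^K$ paths, so each column has squared length $2^K$. Two columns from the same layer have disjoint supports. For two vertices in different layers, pair up the paths through both by flipping the bit chosen at the later vertex. This negates the later exponent and preserves the earlier one, so the two columns are orthogonal.

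Hence $M^\top M=2^KI$. By the Cauchy–Binet formula, the squares of the $N\times N$ minors sum to $2^{KN}$. There are $\binom{4^K}{N}\le(3\cdot4^K/N)^N$ minors, so one has square at least $(2^KN/(3\cdot4^K))^N=(K/3)^N$. ∎

*Proof of Theorem 4.* Number the paths of Theorem 6 from $1$ to $N$, and let $\mu_i$ be the monomial of path $i$. Let $\mathbb T$ be the complex unit circle.

**The network.** Take sources $1,\dots,2N$, sinks $1,\dots,N$, and $N$ copies of the butterfly. Copy $d$ has its own variables $x_d\in\mathbb T^N$. For all $1\le i,d\le N$, add

- an edge of weight $5^{2d(i+d)-d^2}$ from source $i+d$ to the start of path $i$ in copy $d$;
- an edge of weight $5^{-2di}$ from the end of that path to sink $i$.

Let $T(x)$ be the resulting transfer matrix. Each copy $c$ contains at most one route from source $i+d$ to sink $i$, and its weight has modulus $5^{2cd-c^2}=5^{d^2-(c-d)^2}$. For $c=d$, this route follows path $i$. Since $2\sum_{q\ge1}5^{-q}=\tfrac12$, we get
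$$\bigl|\,5^{-d^2}\,T(x)_{i,i+d}-\mu_i(x_d)\,\bigr|<\tfrac12. \tag{1}$$

Finally, add a direct edge of weight $-Y_{ij}\in\mathbb C$ from every source $j$ to every sink $i$. The network now has $6N^2$ edges. Its weights $\omega(x,Y)$ give the transfer matrix $T(x)-Y$. Let $C$ be the circuit of Theorem 5 for this network. Suppose that its Newton step can be computed with $s$ gates, and let $U$ be the corresponding set.

**The points.** The map $\mu:x\mapsto(\mu_i(x_d))_{i,d}$ is a homomorphism of $\mathbb T^{N^2}$, whose exponent matrix has $N$ diagonal blocks $A$. It is therefore a covering of degree $D=|\det A|^N$. The set $(\mathbb T\setminus\{-1\})^{N^2}$ is an open cube, so its preimage splits into $D$ disjoint open sheets. Each sheet contains exactly one point of the kernel $\Theta$ of $\mu$.

We shift the weights slightly so that these points give elements of $U$. A direct edge lies on no other path, so for any shift $\Delta$,
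$$E(\omega(x,Y)+\Delta)=T(x)-Y+R_\Delta(x),$$
where $R_\Delta$ does not depend on $Y$. As $\Delta\to0$, it tends to zero uniformly on the torus. Since $U$ is open and dense and $\Theta$ is finite, we can fix $\Delta$ such that $\|R_\Delta(x)\|<1$ for all $x$, and $\omega(x,T(x))+\Delta\in U$ for all $x\in\Theta$. Define
$$Z=\bigl\{(x,Y)\ :\ x\in\mathbb T^{N^2},\ \ \omega(x,Y)+\Delta\in U,\ \ \mathrm{Re}\,Y_{i,i+d}\ge2\text{ for all }i,d\bigr\}.$$
For $x\in\Theta$, Equation (1) gives $\mathrm{Re}\,T(x)_{i,i+d}>5/2$. So $Z$ contains the $D$ points $(x,T(x))$ with $x\in\Theta$.

**Many components.** Consider the connected component of $Z$ containing one of these points. The continuous function $\|E(\omega(x,Y)+\Delta)\|$ is below $1$ at that point and never equals $1$ on $Z$. It is therefore below $1$ on the whole component. There we have $\|T(x)-Y\|<2$, and hence $\mathrm{Re}\,T(x)_{i,i+d}>0$ for all $i,d$. By Equation (1), no $\mu_i(x_d)$ equals $-1$. So $x$ stays within one sheet, and the $D$ points lie in distinct components of $Z$.

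**Few components.** On $\mathbb T$ we have $x_\nu^{-1}=\overline{x_\nu}$, so $\omega(x,Y)$ is affine in the real and imaginary parts of $(x,Y)$. The remaining constraints can be written as $|x_{d,\nu}|^2=1$ and $\mathrm{Re}\,Y_{i,i+d}=2+\sigma_{i,d}^2$, with new real unknowns $\sigma_{i,d}$. By Theorem 5, $Z$ is then the projection of a set defined by equations of degree at most two in $O(s+N^2)$ real unknowns. Projection cannot increase the number of components, so Theorems 1 and 6 give
$$(K/3)^{N^2/2}\le D\le3^{O(s+N^2)}.$$

Hence $s=\Omega(N^2\log K)$ for large $K$. The circuit $C$ has at most $\kappa N^2$ nodes and edges, for an absolute constant $\kappa$. Choosing the largest $K$ with $\kappa N^2\le n$ gives $N^2=\Theta(n)$ and $K=\Theta(\log n)$, so $s=\Omega(n\log\log n)$. ∎
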